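# IDENTIFICATION AND OPTIMAL ESTIMATION OF THE SURVIVOR FUNCTION FROM PREVALENT COHORT DATA WITH MISREMEMBERED ONSET DATES

Claude

*Autonomous unpublished manuscript*

Estimates of survival from a prevalent cohort rest on recalled onset dates, and existing corrections for recall error require a model for the error. We show that, under stationarity of the incidence, the follow-up itself calibrates the recall, and only the order of the reported dates is needed. Let $c$ be the length of follow-up, and suppose that the reports never misorder two onsets more than $D$ apart. The recall mechanism is nondifferential, but otherwise arbitrary and unknown. If $c>D$, every analytic survivor function, and also a generic one, is identified on the whole half-line among all survivor functions and can be estimated consistently. If $c<D$, this fails at every analytic survivor function. We then construct an explicit rank estimator. It attains the minimax rate $n^{-1/2}+D^2$ for conditional survival probabilities beyond the follow-up period. When the order is correct it converges weakly to a Gaussian process, however distorted the dates may be. Finally, an independent additive error of unknown law is identified, together with the survivor function, from follow-up of any positive length.

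*AMS subject classifications.* Primary 62N02, 62G20; secondary 62G05.

*Key words and phrases.* Prevalent cohort, stationarity, recall error, identifiability, ranks, Titchmarsh convolution theorem, minimax rate.

**1. Introduction.** In a prevalent cohort study, subjects who already have a disease are recruited at one time and followed for a limited period. Their lifetimes are measured from onset, which took place before they came under observation. The conditional analysis of such data [16] and the unconditional analysis under stationary incidence [1, 2, 15] both take the onset dates as known. Asgharian and Wolfson [2], who developed the asymptotic theory of the unconditional nonparametric maximum likelihood estimator (NPMLE), allow some dates to be missing but require those recorded to be correct.

This requirement is rarely met. In the Canadian Study of Health and Aging (CSHA), which motivated [2], the onset of dementia was dated by caregivers [17]. Their reports may be rounded, systematically late, and less accurate for longer illnesses. No validation sample can be drawn, because the onset was never observed. Zhong and Cook [18] study the resulting bias and correct it through a specified error model, and McVittie, Wolfson and Stephens [10] give a parametric treatment. One may instead discard the dates and use the residual lifetimes alone, as in [11]; compare the current duration design [9]. This gives the survivor function only over the length of the follow-up, and only at the rates of density estimation.

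This paper shows that neither an error model nor validation data are needed. We consider three recall schemes.

(i) Two subjects whose onsets are more than $D$ apart are always reported in the right order. Nothing else is known. The errors themselves may be biased, heteroscedastic and unbounded.

(ii) The true duration is perturbed by an error of root mean square size $\sigma$, whose law may depend on the duration, and is then distorted by an unknown increasing function.

(iii) The error is additive and independent of the duration, with a completely unknown law.

Under (i) there is a sharp threshold. If the follow-up time $c$ exceeds $D$, the survivor function is identified on the whole half-line, provided it has a unique continuation property. All analytic survivor functions have this property, as does a generic one, and the competing survivor functions are unrestricted. If $c<D$, identification fails. For a study such as the CSHA, with five years of follow-up, the requirement on the caregivers is that they order correctly any two onsets separated by some fixed gap shorter than five years.

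Under (i) and (ii) we also obtain uniform rates. A simple recursion imputes the onset dates from their ranks and the observed deaths. The resulting estimator has error $n^{-1/2}+D^2$ under (i), which is minimax, and $n^{-1/2}+\sigma^2$ under (ii). In particular, the $\sqrt n$ rate survives the loss of all information about the onset dates except their order. Under (iii), identification holds with no condition on the survivor function or the follow-up.

Several ideas come from elsewhere. The equality in law of the current and residual lifetimes is classical, and is used in [3] to check stationarity. Converting an ordering of a steady-state population into time underlies ergodic rate analysis in cell biology [8]. There the age distribution is supplied by a model, whereas here it is the unknown. That small centered errors have second-order effects is familiar from [4], but our errors need not be centered. Identification without validation data has been obtained in other settings from instruments [7], or from independent errors and structure in the signal [6, 12]. Those results do not cover scheme (i). To our knowledge the results below are the first of their kind for prevalent cohorts.

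The paper is organized as follows. Section 2 defines the schemes and Section 3 gives the master equation. Section 4 treats identifiability and consistency. Section 5 introduces the rank estimator and establishes its rate and weak convergence, and Section 6 proves its optimality. Section 7 deals with scheme (iii), and Section 8 contains concluding remarks.

**2. Preliminaries and the different recall schemes.**

2.1. *Preliminaries.* Let $S$ be the survivor function of an incident case, with $S(0)=1$ and mean $\mu<\infty$. Put

$$f=S/\mu,\qquad Q(t)=\int_0^t f(s)\,ds,\qquad \tau=\sup\{t:S(t)>0\}.$$

Under stationarity, the current age $A$ and the residual lifetime $R$ of a sampled subject satisfy (see [2])

$$P(A\in da,\ R>r)=f(a+r)\,da,\qquad a,r\ge0. \tag{2.1}$$

Thus $A$ and $R$ both have distribution function $Q$, and $Q$ determines $S=f/f(0)$. We write $X=A+R$.

In place of $A$ we observe a report $W$, whose conditional law given $A=a$ is $K(a,\cdot)$. Recall is assumed throughout to be *nondifferential*: $W$ and $R$ are conditionally independent given $A$. Each subject is followed for a time $c>0$. The data are $n$ independent copies of $(W,R\wedge c)$, and $\delta=1(R\le c)$ indicates an observed death.

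The identification results also hold under random censoring by a variable $C$ independent of $(A,R,W)$ with $P(C\ge c)>0$. Indeed, the product-limit formula within each group $\{W\le w\}$ recovers the law of $(W,R\wedge c)$.

2.2. *Ranks.* Let $H$ be the distribution function of $W$, let $U$ be an independent uniform variable, and set

$$V=H(W-)+U\{H(W)-H(W-)\},\qquad A^*=Q^{-1}(V).$$

Then $V$ is uniform on $(0,1)$ and is conditionally independent of $R$ given $A$. Ordering subjects by $V$, or by $A^*$, amounts to ordering them by $W$ with ties broken at random. The *rank age* $A^*$ has the same law as $A$. We measure the disorder in the reports by

$$\gamma=\sup_{0<u<\tau}E\bigl[\,|A-u|\,;\ 1(A^*\le u)\ne1(A\le u)\bigr]. \tag{2.2}$$

2.3. *The recall schemes.* Scheme (i) is the following condition on two independent subjects:

$$\mathrm O(D):\qquad P(A_1>A_2+D,\ W_1\le W_2)=0 .$$

It holds, for example, if some strictly increasing function of $W$ differs from $A$ by an amount confined to an interval of length $D$. Rounding to a grid of width $D$ is a special case.

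In scheme (ii), $W=g(A+Z)$ with $g$ strictly increasing, and $P(|Z|\ge x\mid A)\le P(\zeta\ge x)$ for all $x>0$, where $\zeta\ge0$ and $E\zeta^2=\sigma^2$. In scheme (iii), $W=A+Z$ with $Z$ independent of $(A,R)$.

LEMMA 1. *Under* $\mathrm O(D)$, $|A^*-A|\le D$ *a.s. and* $\gamma\le D^2/\mu$. *Under scheme* (ii), $\gamma\le\sigma^2/\mu$.

PROOF. Condition $\mathrm O(D)$ passes from $W$ to $V$. Hence, for almost every value $(a,v)$ of $(A_1,V_1)$,

$$P(A_2<a-D,\ V_2\ge v)=P(A_2>a+D,\ V_2\le v)=0 .$$

This gives $Q(a-D)\le v\le Q(a+D)$, so $|A^*-A|\le D$. Since $f\le1/\mu$, we get $\gamma\le\mu^{-1}\int_{-D}^D|y|\,dy=D^2/\mu$.

Under (ii) we may take $g$ to be the identity. Fix $u$, and put $I=1(A\le u)$ and $I^*=1(A^*\le u)$. There is an $x$ with $1(W<x)\le I^*\le1(W\le x)$ a.s. Since $EI^*=EI$, the expectation in (2.2) equals

$$E[(A-u)(I^*-I)]=E[(A-x)(I^*-I)]\le E[(A-x)\{I^*-1(A\le x)\}].$$

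The last integrand vanishes unless $|Z|\ge|A-x|$. Its expectation is therefore at most $\mu^{-1}\int|y|P(\zeta\ge|y|)\,dy=\sigma^2/\mu$. □

**3. General overview and master equation.** The law of the data determines

$$\Phi(v,r)=P(V\le v\ \text{or}\ R\le r),\qquad 0\le v\le1,\quad 0\le r\le c.$$

This function is 1-Lipschitz in $v$, and $\Phi(0,r)=Q(r)$. So $Q$ is known on $[0,c]$, and the problem is to continue it.

Suppose first that the order is correct, that is, $A^*=A$. Then (2.1) gives

$$\Phi(Q(u),r)=Q(u+r). \tag{3.1}$$

Starting from $[0,c]$, this determines $Q$ everywhere. When $r=c$, it says that

$$\tilde A=\delta R+(1-\delta)(A+c)\quad\text{has the same law as }A. \tag{3.2}$$

In words, at the end of follow-up the survivors have aged by $c$, and the dead have been replaced by new cases whose ages are distributed as the observed times to death.

The master equation describes what becomes of (3.1) under disorder. For the quantitative statements, let $\mathcal S(L)$, $L\ge2$, be the class of $S$ with $\mu\le L$ and with a hazard function $\lambda$ satisfying

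$$0\le\lambda\le L,\qquad|\lambda(x)-\lambda(y)|\le L|x-y|.$$

In this class $e^{-Lt}/L\le f(t)\le L$. Define

$$N(t)=P(\delta=1,\ A+R\le t),\qquad N^*(t)=P(\delta=1,\ A^*+R\le t).$$

LEMMA 2 (Master equation). *For $0<u<\tau$, let $\kappa_u(a)=P(A^*\le u\mid A=a)$ if $a<\tau$, and $\kappa_u(a)=0$ otherwise. Then*

$$\Phi(Q(u),r)=Q(r)+\int_0^\infty\kappa_u(a)f(a+r)\,da,\qquad0\le r\le c. \tag{3.3}$$

*If $S\in\mathcal S(L)$, then, for every recall mechanism,*

$$|\Phi(Q(u),r)-Q(u+r)|\le L\gamma, \tag{3.4}$$

$$|N^*(t)-N(t)|\le2L^2(t\wedge c)\gamma. \tag{3.5}$$

PROOF. See the Appendix. □

Equation (3.3) is a convolution equation in which both factors are unknown. In Section 4 we separate them, using the overlap between successive windows of length $c$. In Section 5 we iterate the empirical version of (3.1) and control its bias by (3.4) and (3.5).

**4. Identifiability and uniform consistency.** Let $c>D$. For bounded measurable $\xi$ with bounded support in $[0,\infty)$, write

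$$S_\xi(r)=\int\xi(a)S(a+r)\,da .$$

We use the following unique continuation property.

(U) There is an $\eta\in(0,c-D)$ such that, for every such $\xi$, $S_\xi=0$ on $[0,\eta]$ implies $S_\xi=0$ on $[0,c]$.

Let $\mathcal N$ be the set of $S$ for which $S_\xi$ vanishes on $[0,\eta]$ for some $\eta>0$ and some $\xi$ that is not a.e. zero. Property (U) clearly holds outside $\mathcal N$.

PROPOSITION 1. (a) *Every $S$ that is real analytic on $(0,\infty)$ satisfies* (U).

(b) *The set $\mathcal N$ is meager in the Baire space of all survivor functions with $S(0)=1$ and finite mean, equipped with the $L^1$ metric.*

PROOF. See the Appendix. □

Part (a) covers the exponential, Weibull, gamma, lognormal and Gompertz laws and their finite mixtures.

We shall use Titchmarsh's convolution theorem [13]: if $\phi,\psi\in L^1(\mathbb R)$ are nonzero and their essential supports are bounded below, then

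$$\inf\operatorname{supp}(\phi*\psi)=\inf\operatorname{supp}\phi+\inf\operatorname{supp}\psi. \tag{4.1}$$

THEOREM 1. *Let $c>D$. Suppose that $(S,K)$ satisfies $\mathrm O(D)$ and that $S$ satisfies* (U). *Let $(S_j,K_j)$ be any pairs satisfying $\mathrm O(D)$. If $\Phi_j\to\Phi$ uniformly on $[0,1]\times[0,c]$, then $Q_j\to Q$ uniformly on $[0,\infty)$.*

*In particular, any pair satisfying $\mathrm O(D)$ that gives the same law of the data as $(S,K)$ has survivor function $S$. If $S\notin\mathcal N$, its recall kernel also equals $K(a,\cdot)$ for almost every $a$.*

PROOF. The $f_j$ are nonincreasing and $f_j(t)\le1/t$. By Helly's theorem, every subsequence has a further subsequence converging a.e. to a function $f^\circ$ with integral at most 1. Since $Q_j=\Phi_j(0,\cdot)\to Q$ on $[0,c]$, no mass accumulates at the origin, and the convergence holds in $L^1[0,M]$ for every $M$. Put $Q^\circ(t)=\int_0^tf^\circ$. It suffices to show that $Q^\circ=Q$.

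Suppose not, and let $t_*=\inf\{t:Q^\circ(t)\ne Q(t)\}$. Then $t_*\ge c$. Also $Q(t_*)<1$, since otherwise both functions would equal 1 beyond $t_*$. Take $\eta$ from (U) and put

$$u=t_*-D-\eta>0 .$$

By Lemma 1, the function $\kappa=\kappa_u$ vanishes a.e. beyond $u+D=t_*-\eta$. For large $j$, so does the corresponding function $\kappa_j$ of the $j$th pair. Along a further subsequence, $\kappa_j$ converges weak* in $L^\infty[0,t_*-\eta]$ to some $\kappa^\circ$ with $0\le\kappa^\circ\le1$. Since $Q_j(u)\to Q(u)$, passing to the limit in (3.3) gives

$$\int\kappa^\circ(a)f^\circ(a+r)\,da=\int\kappa(a)f(a+r)\,da,\qquad0\le r\le c. \tag{4.2}$$

For $r\le\eta$, the left side involves $f^\circ$ only on $[0,t_*]$, where $f^\circ=f$ a.e. Hence $S_{\kappa-\kappa^\circ}=0$ on $[0,\eta]$, and by (U) on $[0,c]$. We may therefore replace $\kappa$ by $\kappa^\circ$ on the right of (4.2), which yields

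$$J(r):=\int\kappa^\circ(a)(f^\circ-f)(a+r)\,da=0,\qquad0\le r\le c. \tag{4.3}$$

Let $b\le t_*-\eta$ be the right endpoint of the essential support of $\kappa^\circ$. Taking $r=0$ in (4.2) gives $Q(u)=\int\kappa^\circ f\le Q(b)$, so $b\ge u$.

Now $J$ is the convolution of $\kappa^\circ(-\,\cdot)$, whose support starts at $-b$, with $f^\circ-f$, whose support starts at $t_*$. By (4.1), the support of $J$ starts at

$$t_*-b\in[\eta,\ D+\eta]\subset(0,c).$$

This contradicts (4.3), and proves the convergence. A constant sequence gives the identification of $S$.

Finally, let $S\notin\mathcal N$, and let $K'$ give the same law of the data as $K$. If $H(w)<1$, the function

$$\xi(a)=K(a,(-\infty,w])-K'(a,(-\infty,w])$$

has bounded essential support by Lemma 1, and $S_\xi=0$ on $[0,c]$. Hence $\xi=0$ a.e. Letting $w$ range over the rationals completes the proof. □

Let $\rho_i$ be the rank of $W_i$, with ties broken at random, and put

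$$\hat\Phi(v,r)=n^{-1}\#\{i:\rho_i\le nv\ \text{or}\ R_i\le r\}.$$

Among the pairs satisfying $\mathrm O(D)$, choose one whose function $\Phi$ is within $1/n$ of minimizing the uniform distance to $\hat\Phi$. By separability the choice can be made from a fixed countable set. Let $\check f$ be its current-age density, and define

$$\check S(t)=\min\Bigl\{1,\ \frac{\check f(t)}{n^{1/3}\hat\Phi(0,n^{-1/3})}\Bigr\}.$$

COROLLARY 1. *Under the conditions of Theorem* 1, *if $S$ is continuous, then $\sup_{t\ge0}|\check S(t)-S(t)|\to0$ a.s.*

PROOF. By the Glivenko–Cantelli theorem, $\hat\Phi\to\Phi$ uniformly a.s., so Theorem 1 applies to the chosen pairs. Their distribution functions are concave, and hence $\check f\to f$ on $(0,\infty)$. The denominator in $\check S$ tends to $f(0)$ a.s., by Bernstein's inequality and the Borel–Cantelli lemma. Monotonicity and the continuity of $S$ make the convergence uniform. □

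The threshold $c=D$ cannot be lowered, even when the recall mechanism is known.

PROPOSITION 2. *Let $c<D$ and $W=\lfloor A/D\rfloor$, so that $\mathrm O(D)$ holds. For every $S$ analytic on $(0,\infty)$ there is a different survivor function giving the same law of the data.*

PROOF. The law of the data is determined by

$$P(W<j,\ R>r)=Q(jD+r)-Q(r),\qquad j\ge1,\quad0\le r\le c.$$

These probabilities do not involve $Q$ on $(c,D)$. By analyticity, $-f'$ is bounded away from zero on some subinterval of $(c,D)$. Adding to $f$ a small smooth function with integral zero, supported in that subinterval, preserves monotonicity and leaves $Q$ unchanged outside $(c,D)$. □

Section 6 shows that Theorem 1 is also false without (U).

**5. The rank estimator: rate and weak convergence.** The empirical version of (3.1) defines a nondecreasing right-continuous step function by

$$\hat Q(t)=\hat\Phi(0,t)\quad(0\le t\le c),\qquad\hat Q(t)=\hat\Phi(\hat Q(t-c),c)\quad(t>c). \tag{5.1}$$

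The imputed current ages and lifetimes are

$$\hat A_i=\inf\{t:n\hat Q(t)\ge\rho_i\},\qquad\hat X_i=\hat A_i+R_i,$$

the latter being used only when $\delta_i=1$.

The recursion has a simple description. If there are $d$ deaths, the ordered times to death are assigned as ages to the $d$ lowest ranks. Rank $d+j$ then receives the age of the $j$th lowest-ranked survivor, plus $c$. The imputed cohort thus satisfies (3.2) exactly. Survivors ranked above all the deaths receive the age $\infty$, which is not used.

With $h=n^{-1/2}$, define

$$\hat f(t)=\frac1n\sum_{i:\,\delta_i=1}\frac{1(\hat X_i>t\vee h)}{\hat X_i\wedge c},\qquad\hat S(t)=\frac{\hat f(t)}{\hat f(0)}, \tag{5.2}$$

where $0/0=0$. This is an inverse-weighted estimator of the kind used in [5], applied to the imputed lifetimes. It requires no knowledge of $D$, $\sigma$ or $\gamma$.

THEOREM 2. *Fix $L$, $c$ and $0<t_0<T$, and put $\varepsilon_n=n^{-1/2}+\gamma$. Uniformly over $S\in\mathcal S(L)$ and over all nondifferential recall mechanisms,*

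$$\sup_{t_0\le t\le T}\left|\frac{\hat S(t)}{\hat S(t_0)}-\frac{S(t)}{S(t_0)}\right|=O_P(\varepsilon_n),\qquad\sup_{0\le t\le T}|\hat S(t)-S(t)|=O_P(\varepsilon_n\log n).$$

*Here $\gamma\le LD^2$ under scheme* (i) *and $\gamma\le L\sigma^2$ under scheme* (ii).

We may assume $T\ge c$. Let $P_n$ denote the empirical measure of the $(A_i^*,R_i)$. Let $\theta(t)$ be the order statistic of index $n\hat Q(t)$ among the $A_i^*$, taken to be 0 if the index is 0. Then

$$\hat A_i\le t\iff A_i^*\le\theta(t),\qquad\hat Q(t)=P_n(A^*\le\theta(t)). \tag{5.3}$$

LEMMA 3. *Given $\alpha>0$, there are $M$ and $\varepsilon_0>0$, depending only on $\alpha,L,c,T$, such that if $S\in\mathcal S(L)$ and $\varepsilon_n\le\varepsilon_0$, then with probability at least $1-\alpha$,*

$$\sup_{t\le c}|\theta(t)-t|\le Mn^{-1/2},\qquad\sup_{t\le T}|\theta(t)-t|\le M\varepsilon_n. \tag{5.4}$$

PROOF. Let $\Delta_n$ be the supremum of $|P_n-P|$ over the sets $\{A^*\le u\ \text{or}\ R\le r\}$. These form a VC class, so $E\Delta_n\le C_0n^{-1/2}$ with $C_0$ universal [14].

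Put $q(t)=|Q(\theta(t))-Q(t)|$. By (5.3), $|Q(\theta(t))-\hat Q(t)|\le\Delta_n$, and hence $q(t)\le2\Delta_n$ for $t\le c$. For $t>c$,

$$\hat Q(t)=P_n(A^*\le\theta(t-c)\ \text{or}\ R\le c),$$

which is within $\Delta_n$ of $\Phi(Q(\theta(t-c)),c)$. The Lipschitz property of $\Phi$ and (3.4) now give

$$q(t)\le q(t-c)+2\Delta_n+L\gamma .$$

Thus $q\le\lceil T/c\rceil(2\Delta_n+L\gamma)$ on $[0,T]$. Since $f\ge e^{-L(T+1)}/L$ on $[0,T+1]$, (5.4) follows. □

PROOF OF THEOREM 2. All the quantities compared lie in $[0,1]$, so we may assume $\varepsilon_n\le\min(\varepsilon_0,c,t_0)$. Write

$$\hat N(t)=P_n(\delta=1,\ \hat X\le t),\qquad N_n^*(t)=P_n(\delta=1,\ A^*+R\le t).$$

By (2.1), $(X,R)$ has density $\lambda(x)f(x)=-f'(x)$ on $\{0<r<x\}$. Therefore

$$N'(x)=(x\wedge c)\lambda(x)f(x)\le L^2x,\qquad f(t)=\int_t^\infty\frac{dN(x)}{x\wedge c}.$$

Integration by parts in this formula and in (5.2) gives, for $t\ge h$,

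$$(\hat f-f)(t)=\frac{(\hat Q-Q)(c)}c-\frac{(\hat N-N)(t)}{t\wedge c}+\int_{t\wedge c}^c\frac{(\hat N-N)(x)}{x^2}\,dx. \tag{5.5}$$

The first term is $O_P(n^{-1/2})$.

Let $\mathcal E$ be the event (5.4), and fix $y\in[h,T]$. On $\mathcal E$,

$$s:=\sup_{t\le y}|\theta(t)-t|\le M\min(y,\varepsilon_n).$$

By (5.3), $N_n^*(x-s)\le\hat N(x)\le N_n^*(x+s)$ for all $x\le y$. Put $z=(M+1)y$. Using (3.5) and the bound on $N'$, we obtain, on $\mathcal E$,

$$\sup_{x\le y}|\hat N-N|(x)\le\sup_{x\le z}|N_n^*-N^*|(x)+2L^2z\gamma+L^2zM\varepsilon_n .$$

By symmetrization and Doob's inequality, the supremum on the right has expectation at most $4\{N^*(z)/n\}^{1/2}$. Moreover,

$$N^*(z)\le L^2z^2+2L^2z\gamma,\qquad(z\gamma/n)^{1/2}\le z\gamma+n^{-1}\le z\varepsilon_n,$$

where the last step uses $z\ge n^{-1/2}$. Hence, with $C_1$ depending only on $\alpha,L,c,T$,

$$E\Bigl[\sup_{x\le y}|\hat N-N|(x)\,;\ \mathcal E\Bigr]\le C_1y\,\varepsilon_n,\qquad h\le y\le T. \tag{5.6}$$

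Taking $y=T$ and using (5.5) gives $\sup_{[t_0,T]}|\hat f-f|=O_P(\varepsilon_n)$.

Next take $y_j=\min(2^jh,T)$. There are $O(\log n)$ distinct such values. Uniformly over $h\le t\le T$, the last two terms of (5.5) are bounded by a constant times

$$\sum_jy_j^{-1}\sup_{x\le y_j}|\hat N-N|(x),$$

which is $O_P(\varepsilon_n\log n)$ by (5.6). On $[0,h]$, $\hat f$ is constant and $f$ varies by at most $L^2h$. So $\sup_{[0,T]}|\hat f-f|=O_P(\varepsilon_n\log n)$.

Both assertions follow because $f(t_0)$ and $f(0)$ are bounded below. The bounds on $\gamma$ come from Lemma 1 and $1/\mu\le L$. □

We next give the limit law when the order is correct. Let $\mathbb G_n=\sqrt n(P_n-P)$. With $\tilde A$ as in (3.2), define

$$\chi_t=\frac{1(\tilde A\le t)-1(A\le t)}{f(t)},\qquad\phi_t=\delta\,1(X\le t)+\lambda(t)f(t)\int_0^t\chi_s\,ds,$$

$$\psi_t=\frac\delta c-\frac{\phi_t}{t\wedge c}+\int_{t\wedge c}^c\frac{\phi_x}{x^2}\,dx .$$

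The integral in $\phi_t$ is the entire first-order effect of imputing the onset dates.

THEOREM 3. *Let $S\in\mathcal S(L)$ and $W=g(A)$, where $g$ is an unknown strictly increasing function. Then*

$$\sup_{t_0\le t\le T}\bigl|\sqrt n(\hat f-f)(t)-\mathbb G_n\psi_t\bigr|\to0\quad\text{in probability}.$$

*Consequently, $\sqrt n(\hat f-f)$ and $\sqrt n\{\hat S/\hat S(t_0)-S/S(t_0)\}$ converge weakly in $\ell^\infty[t_0,T]$ to centered Gaussian processes.*

PROOF. Here $A^*=A$. Put $e_n(t)=\sqrt n\{\theta(t)-t\}$ for $t\ge0$, and set $e_n(t)=\chi_t=0$ for $t<0$. By Lemma 3, $\sup_{t\le T}|e_n(t)|=O_P(1)$. Equations (5.1) and (5.3) say that

$$P_n\bigl(A\le t+n^{-1/2}e_n(t)\bigr)=P_n\bigl(\tilde A\le t+n^{-1/2}e_n(t-c)\bigr).$$

Both $A$ and $\tilde A$ have density $f$, which is Lipschitz on $[0,\infty)$. Asymptotic equicontinuity of their empirical processes gives

$$e_n(t)-e_n(t-c)=\mathbb G_n\chi_t+o_P(1),$$

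uniformly on $[0,T]$. Summing over $t,t-c,\dots$ shows that $e_n$ converges weakly to a continuous process. Integrating gives

$$\int_{t-c}^te_n(s)\,ds=\int_0^t\mathbb G_n\chi_s\,ds+o_P(1). \tag{5.7}$$

By (5.3),

$$\hat N(t)=P_n\bigl(\delta=1,\ R\le t,\ X\le t+n^{-1/2}e_n(t-R)\bigr). \tag{5.8}$$

Given $\alpha>0$, partition $[0,T]$ into finitely many intervals $I_l$ so that, for large $n$ and with probability at least $1-\alpha$, $e_n$ oscillates by at most $\alpha$ on each. Replacing $e_n$ on each $I_l$ by its supremum or infimum bounds (5.8) from above or below.

The sets

$$B_l(t,x)=\{\delta=1,\ t-R\in I_l,\ X\le x\}$$

are rectangles in $(R,X)$, and so form a VC class. By asymptotic equicontinuity and the formula for the density of $(X,R)$,

$$\sqrt n\bigl\{P_nB_l(t,t+yn^{-1/2})-P_nB_l(t,t)\bigr\}=y\,\lambda(t)f(t)\,\bigl|I_l\cap[t-c,t]\bigr|+o_P(1),$$

uniformly in $t\le T$ and in bounded $y$. Sum over $l$, let $\alpha\downarrow0$ and use (5.7). This gives

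$$\sqrt n(\hat N-N)(t)=\mathbb G_n\phi_t+o_P(1),$$

uniformly on $[0,T]$. Substitution in (5.5) proves the expansion.

The process $\mathbb G_n\psi_t$ is a bounded linear image of finitely many univariate empirical processes, so it converges weakly. The statement about ratios follows by the delta method. □

**6. Minimax optimality.** The rate in Theorem 2 cannot be improved, even by estimators that use the reported dates themselves.

THEOREM 4. *Fix $L\ge2$, $t_0>0$ and $t>\max(c,t_0)$. There is a $b_0>0$ such that, for all $n$, all $0\le D\le1$ and every estimator $T_n$,*

$$\sup P\left(\Bigl|T_n-\frac{S(t)}{S(t_0)}\Bigr|\ge b_0\,(n^{-1/2}+D^2)\right)\ge\frac14,$$

*where the supremum is over $S\in\mathcal S(L)$ and recall mechanisms satisfying $\mathrm O(D)$. The same bound holds for the estimation of $S(t)$.*

PROOF. Choose $d_0>0$ with $t_1:=\max(c,t_0)+2d_0<t$. Let $p$ be infinitely differentiable with compact support in $(t_1,\infty)$, and such that

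$$\int p=0,\qquad p(t)\ne0,\qquad p''(t)+p'(t)\ne0 .$$

For $0<d\le d_0$, put

$$p_d(x)=\tfrac12e^{-d}p(x-d)+\tfrac12p(x+d)+\tfrac12(1-e^{-d})p(x).$$

This is a convex combination of translates of $p$. After scaling $p$ down, $S_1(x)=e^{-x}+p(x)$ and $S_0(x)=e^{-x}+p_d(x)$ belong to $\mathcal S(2)$ for all such $d$. Both have mean 1, and they agree at $t_0$.

Pair $S_0$ with exact recall, $W=A$. Pair $S_1$ with the following mechanism:

- $W=A+d$ with probability $e^{-d}/2$;
- $W=A-d$ with probability $1/2$, provided $A\ge d$;
- $W=A$ otherwise.

This mechanism satisfies $\mathrm O(2d)$. Under the second pair, for $x\ge d$, the density of $\{W\in dx,\ R>r\}$ is

$$\tfrac12e^{-d}S_1(x-d+r)+\tfrac12S_1(x+d+r)+\tfrac12(1-e^{-d})S_1(x+r)=S_0(x+r).$$

For $0\le x<d$ and $r\le c$ it is

$$\tfrac12S_1(x+d+r)+(1-\tfrac12e^{-d})S_1(x+r)=e^{-(x+r)}=S_0(x+r),$$

because $p$ vanishes on $[0,c+2d]$. The two pairs therefore give *exactly the same law of the data*. On the other hand,

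$$S_0(t)-S_1(t)=\tfrac12d^2\{p''(t)+p'(t)\}+O(d^3).$$

Taking $d$ to be a small fixed multiple of $D$ gives the lower bound of order $D^2$.

For the other term, use exact recall and compare $e^{-x}$ with $e^{-x}+\nu n^{-1/2}p(x)$, where $0<\nu\le1$. The likelihood ratio for one complete observation $(A,R)$ is $1-\nu n^{-1/2}p'(X)e^X$. Its chi-square divergence is $O(\nu^2/n)$, so for small $\nu$ the laws of the two samples are within $1/2$ in total variation. The values at $t$ differ by $\nu n^{-1/2}|p(t)|$, and the values at $t_0$ agree. The two-point testing bound gives the lower bound of order $n^{-1/2}$.

The larger of the two bounds is at least half their sum, which completes the proof. □

The first construction shows that, for every $c$ and every $D>0$, identification fails for some infinitely differentiable survivor functions. A condition such as (U) is thus needed in Theorem 1. Together, Theorems 2 and 4 show that $\sqrt n$ estimation is possible uniformly over the class if and only if $D=O(n^{-1/4})$.

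**7. The other recall scheme.** Scheme (iii) allows errors that violate $\mathrm O(D)$ for every $D$. Independence makes up for this.

THEOREM 5. *Under scheme* (iii), *for any $c>0$, the law of the data determines both $S$ and the law of $Z$. No condition on either is required beyond $\mu<\infty$.*

PROOF. Let $\varphi$ be the characteristic function of $Z$. By (3.2) and independence,

$$Ee^{i\omega W}=\varphi(\omega)Ee^{i\omega\tilde A}=\varphi(\omega)E[\delta e^{i\omega R}]+E[(1-\delta)e^{i\omega(W+c)}]. \tag{7.1}$$

All the expectations on the far left and far right are determined by the law of the data. The function $E[\delta e^{i\omega R}]$ is entire and positive at 0, so its zeros are isolated. Thus (7.1) and continuity determine $\varphi$.

Near the origin $\varphi\ne0$, so $Ee^{i\omega A}=Ee^{i\omega W}/\varphi(\omega)$ is determined on an interval. Since $A\ge0$, this function extends holomorphically to the upper half-plane and is continuous up to the real axis. By the reflection principle, its values on an interval determine it. Hence $Q$, and so $S$, is determined. □

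When $A$ and $Z$ have finite means, differentiating (7.1) at zero gives the mean recall error explicitly:

$$EZ=E(W-R\mid\delta=1)-c\,\frac{P(\delta=0)}{P(\delta=1)} .$$

Under finite second moments, its sample version is $\sqrt n$-consistent.

**8. Concluding remarks.** Stationarity has mainly been used to gain efficiency over the conditional analysis. The results here show that it can instead be used to dispense with accurate onset dates. Follow-up longer than the scale on which reports are disordered generically identifies both survival and the recall mechanism. Uniformly over a smoothness class, the cost of that disorder is exactly of second order, and a monotone distortion of the dates has no effect on the rate.

Stationarity and nondifferential recall are used throughout. Comparing reported current ages with residual lifetimes [3] tests stationarity and accuracy of recall jointly, so evidence for stationarity alone should come from other sources.

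Some questions remain. The boundary case $c=D$ is not settled, and we give no rate for the estimator of Corollary 1. We do not claim that the rank estimator has the smallest asymptotic variance, or that the logarithmic factor in Theorem 2 is sharp. It would be of interest to find an efficient rank estimator, which would play the role that the unconditional NPMLE plays when the onset dates are known.

## APPENDIX

PROOF OF LEMMA 2 (The master equation). We have

$$\Phi(Q(u),r)=P(R\le r)+P(A^*\le u,\ R>r).$$

Conditioning on $A$, and using (2.1) and nondifferential recall, gives (3.3).

Now let $S\in\mathcal S(L)$, and put $m(a,r)=P(R>r\mid A=a)=S(a+r)/S(a)$. Its derivative in $a$ is

$$m_1(a,r)=\{\lambda(a)-\lambda(a+r)\}\,m(a,r).$$

Thus $|m_1|\le L$, $m_1(a,0)=0$, and $m_1$ is Lipschitz in $r$ with constant $L+L^2\le2L^2$.

Let $I=1(A\le u)$ and $I^*=1(A^*\le u)$. Since $Q(u+r)=P(R\le r)+P(A\le u,\ R>r)$ and $EI^*=EI$,

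$$\Phi(Q(u),r)-Q(u+r)=E\bigl[(I^*-I)\{m(A,r)-m(u,r)\}\bigr].$$

This is at most $L\gamma$ in absolute value, which proves (3.4).

For (3.5), put $\ell(x)=\min\{(t-x)^+,c\}$. Then $N^*(t)=1-Em(A,\ell(A^*))$. Because $A$ and $A^*$ have the same law, $N(t)=1-Em(A^*,\ell(A^*))$. Hence

$$N(t)-N^*(t)=E\int_{A^*}^Am_1(y,\ell(A^*))\,dy .$$

The function $y\mapsto m_1(y,\ell(y))$ is bounded and vanishes for $y\ge t$, so it has a bounded primitive. Equality in law therefore gives $E\int_{A^*}^Am_1(y,\ell(y))\,dy=0$. Subtracting,

$$|N(t)-N^*(t)|\le2L^2\,E\int_{A\wedge A^*}^{A\vee A^*}|\ell(A^*)-\ell(y)|\,dy .$$

Now $|\ell(A^*)-\ell(y)|$ is the Lebesgue measure of the set of $u\in[(t-c)^+,t]$ lying between $A^*$ and $y$. For fixed $u$, the admissible values of $y$ have total length $|A-u|$ if $u$ lies between $A^*$ and $A$, and length zero otherwise. By Fubini's theorem and (2.2), the expectation is at most $(t\wedge c)\gamma$. □

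PROOF OF PROPOSITION 1. (a) If $S$ is analytic on $(0,\infty)$, then so is $S_\xi$, since $\xi$ is bounded with bounded support. If $S_\xi$ vanishes on $[0,\eta]$, it therefore vanishes identically.

(b) The $L^1$ distance between survivor functions is the Wasserstein distance. The laws on $[0,\infty)$ with finite mean are complete in this metric. Those with no atom at zero form a $G_\delta$ subset, and hence a Baire space.

Let $\mathcal N_k$ be the set of $S$ for which $S_\xi=0$ on $[0,1/k]$ for some $\xi$ satisfying

$$|\xi|\le1,\qquad\operatorname{supp}\xi\subset[0,k],\qquad\sup_x\Bigl|\int_0^x\xi\Bigr|\ge1/k .$$

Then $\mathcal N=\bigcup_k\mathcal N_k$. The admissible $\xi$ form a weak* sequentially compact set, because weak* convergence implies uniform convergence of their primitives. It follows that each $\mathcal N_k$ is closed. It remains to show that the complement of $\mathcal N$ is dense.

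Finite mixtures $S_0$ of Erlang laws are dense, since Erlang laws approximate every point mass. Hence so are the survivor functions

$$S(t)=(1-\alpha)S_0(t)+\alpha(1+t)^{-2},\qquad0<\alpha<1 .$$

If $S_\xi$ vanishes on an interval, then by analyticity it vanishes identically. The contribution of $S_0$ is exponentially small as $r\to\infty$. For large $r$, the other contribution is

$$\alpha\sum_{j\ge0}(-1)^j(j+1)(1+r)^{-j-2}\int a^j\xi(a)\,da .$$

All moments of $\xi$ must therefore vanish. Since $\xi$ has bounded support, $\xi=0$ a.e. Thus $S\notin\mathcal N$. □
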